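# The natural extension of a credal network under d-separation and the odds hull of the strong extension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the largest credal set that is compatible with a credal network and turns every d-separation into an epistemic independence. Variables are finite, and local credal sets are separately specified and strictly positive. We prove that this set lies inside an explicit polytope, and that it contains this polytope once the local odds bounds are widened by a percolation sum. Hence the Verma–Pearl theorem holds for epistemic independence up to this widening. For odds ratio neighbourhoods of a Bayesian network, the widening multiplies the radius by a bounded factor whenever the percolation reaches a bounded expected number of nodes. On symmetric trees with binary variables the factor is optimal as the radius tends to zero. We derive first-order transport estimates of posterior imprecision for such neighbourhoods, and two-sided posterior bounds in linear time when the graph is a tree with binary variables.

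**Keywords.** credal networks, d-separation, epistemic independence, natural extension, odds bounds, percolation

## 1. Introduction

A Bayesian network describes a joint distribution by an acyclic directed graph and one conditional probability table per node. Much of its usefulness rests on the theorem of Verma and Pearl [17]: if every variable is independent of its predecessors in one order given its parents, then every d-separation is a conditional independence. In a credal network [5], the rows of the tables are replaced by credal sets, and a natural counterpart of independence is Walley's epistemic independence [19]. For this notion the theorem is false, as Cozman showed on a chain of four nodes [6].

D-separation can be recovered in two ways. One is the strong extension, the convex hull of all compatible Bayesian networks [5]. The more cautious one is the *natural extension under d-separation*, the largest compatible credal set in which all d-separations are epistemic independences. This set is hard to describe, because its constraints refer to its own conditional credal sets. Bronevich and Rozenberg [2] pose three problems about it:

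1. to find few independence constraints that generate it;
2. to express it analytically;
3. to compare its inferences with those of the strong extension.

For the first two problems they propose the main natural extension, an intersection over all orders consistent with the graph. However, that set is the irrelevant natural extension, for which only an asymmetric form of d-separation holds [7, 9]. Their claim that it satisfies d-separation fails, and Example 4.1 shows that the error can grow linearly with the number of nodes. A closer candidate is the independent natural extension, for which Cozman raised the question of d-separation [6]. Multilinear programs for judgements of epistemic independence were developed in [8]. We know of no published analytical description of the natural extension under d-separation for general networks.

We answer the first two problems up to an explicit widening of the local models, and then apply the answer to the third. Throughout, variables are finite and local credal sets are separately specified and strictly positive. The main result is that every such network $K$ satisfies

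$$D(K)\subseteq J_\sigma(K)\subseteq R(K)\subseteq D(K^+). \tag{1}$$

Here $D$ is the natural extension under d-separation, and $J_\sigma$ imposes only one independence per node, along a single order $\sigma$. The polytope $R$ is given by a product formula for the odds of pairs of configurations. The network $K^+$ has wider local odds bounds than $K$.

For odds ratio neighbourhoods of a Bayesian network, the widening multiplies the radius by a factor. This factor does not depend on the number of nodes in networks of bounded depth and out-degree. For bounded radius, the same holds in stationary dynamic networks and below an explicit threshold of dependence. On every fixed graph the factor tends to one as the non-root nodes become deterministic. On symmetric trees with binary variables, both the factor and the threshold are sharp in the limit of small radius. For small radius, posterior imprecision under d-separation equals a transport distance within the same factor, while the strong extension sees only the marginals of families.

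Sets defined by odds bounds go back to DeRobertis and Hartigan [10]. Our proof uses Birkhoff's contraction theorem [1] and McShane's extension formula [15]. The method of removing nodes one at a time and reading the resulting recursion as a percolation comes from work on information loss in Bayesian networks [11, 16]. A different approximate Verma–Pearl theorem, for one distribution and conditional mutual information, is given in [13].

Sections 2 and 3 recall the necessary notions. Section 4 introduces the extensions and proves the first two inclusions in (1). Section 5 proves the last inclusion and estimates the widening. Section 6 treats inference.

## 2. Bayesian networks

Let $G$ be an acyclic directed graph with a set $V$ of $n$ nodes. The variable $x_i$ at node $i$ takes values in a finite set $U_i$ with at least two elements. For $B\subseteq V$ we write $x_B\in U_B=\prod_{i\in B}U_i$. The set of parents of $i$ is $pa(i)$, and its *family* is $fa(i)=pa(i)\cup\{i\}$.

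A *table* $k_i$ assigns a density $k_i(\cdot|z)$ on $U_i$ to every $z\in U_{pa(i)}$. One table per node gives the Bayesian network $p(x)=\prod_i k_i(x_i|x_{pa(i)})$.

An order of $V$ is *consistent* if parents precede children. A set $W\subseteq V$ is *ancestral* if it contains the parents of its nodes, and $an(B)$ is the smallest ancestral set containing $B$.

**Definition 2.1.** A *split* of an ancestral set $W$ is a partition $(A,B,C)$ of $W$, possibly with empty parts, such that no family $fa(i)$ with $i\in W$ meets both $B$ and $C$.

**Proposition 2.1** ([14]). *If $B$ and $C$ are d-separated by $A$, then $an(A\cup B\cup C)$ has a split $(A,B',C')$ with $B\subseteq B'$ and $C\subseteq C'$.*

This is the moral graph criterion. The set $B'$ consists of the nodes joined to $B$, in the moral graph of $an(A\cup B\cup C)$, by a path avoiding $A$.

The *Hilbert distance* between positive functions on a finite set is

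$$H(f,g)=\max_{s,t}\log\frac{f(s)g(t)}{f(t)g(s)}.$$

For densities it is also known as the Chan–Darwiche distance [3].

**Proposition 2.2** ([1]; see also [4, Theorem 2.4]). *For positive functions $P,P',g$ on a finite set,*

$$\log\frac{\sum Pg}{\sum P'g}\le\log\frac{\sum P}{\sum P'}+\tanh\Big(\frac{H(P,P')}4\Big)\log\frac{\max g}{\min g}.$$

This is Birkhoff's theorem for the matrix with rows $P,P'$, applied to the vectors $g$ and $1$.

## 3. Credal sets and epistemic independence

A *credal set* is a non-empty compact convex set of strictly positive densities. It need not be a polytope. For a credal set $M$ on $U_V$, disjoint sets $A,B\subseteq V$ and $a\in U_A$, put

$$M(B|a)=\{p(x_B|a):p\in M\}.$$

Conditioning is continuous on positive densities and maps convex hulls onto convex hulls. In particular, $M(B|a)$ is a credal set.

**Definition 3.1.** Let $A,B,C$ be disjoint. The set $C$ is *irrelevant* to $B$ given $A$ if $M(B|a,c)=M(B|a)$ for all $a\in U_A$ and $c\in U_C$. The sets $B$ and $C$ are *independent* given $A$ if each is irrelevant to the other given $A$. The credal set $M$ *satisfies d-separation* if this holds whenever $A$ d-separates $B$ and $C$.

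## 4. Credal networks and their extensions

A *credal network* $K$ on $G$ assigns a credal set $K_i(z)$ on $U_i$ to every $i\in V$ and $z\in U_{pa(i)}$. Its upper and lower probabilities are $\overline k_i(s|z)$ and $\underline k_i(s|z)$. A table is *admissible* if $k_i(\cdot|z)\in K_i(z)$ for all $z$. A joint credal set $M$ is *compatible* with $K$ if $M(\{i\}|z)\subseteq K_i(z)$ for all $i$ and $z$.

The *strong extension* $S(K)$ is the convex hull of the Bayesian networks with admissible tables. It is compatible and satisfies d-separation [5].

For a consistent order $\sigma$, the *$\sigma$-natural extension* consists of the densities under which the conditional of every $x_i$, given all its predecessors, belongs to $K_i(x_{pa(i)})$. The *main natural extension* $N(K)$ is the intersection of these sets over all $\sigma$ [2]. The non-descendants of a given node can always be placed before it, so $N(K)$ is the irrelevant natural extension of [7].

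**Definition 4.1.** We consider the following three sets.

- $D(K)$ is the largest compatible credal set that satisfies d-separation.
- $J(K)$ is the largest compatible credal set in which every node is independent of its non-parent non-descendants given its parents. This is the independent natural extension of [6].
- $J_\sigma(K)$ is the largest compatible credal set in which every node is independent of its non-parent predecessors in $\sigma$ given its parents.

These sets exist. In each case $S(K)$ is a candidate, and all candidates lie in one $\sigma$-natural extension, which is a compact set of positive densities. The closed convex hull of their union is again a candidate, because conditioning preserves such hulls. Enlarging the local credal sets can only enlarge the three extensions.

For $x,y\in U_V$, put

$$\omega_i(x,y)=\max\Big\{\frac{k_i(x_i|x_{pa(i)})}{k_i(y_i|y_{pa(i)})}:k_i\text{ admissible}\Big\}.$$

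With $z=x_{pa(i)}$ and $z'=y_{pa(i)}$, this means

$$\omega_i(x,y)=\begin{cases}\overline k_i(x_i|z)/\underline k_i(y_i|z'),& z\ne z',\\[2pt] \max_{q\in K_i(z)}q(x_i)/q(y_i),& z=z'.\end{cases}\tag{2}$$

Thus $\omega_i$ depends only on the coordinates in $fa(i)$, and it equals 1 when $x$ and $y$ agree there. As a maximum of ratios, it satisfies $\omega_i(x,y)\le\omega_i(x,x')\,\omega_i(x',y)$. For ancestral $W$, let $\Omega_W=\prod_{i\in W}\omega_i$, a function on $U_W\times U_W$.

**Definition 4.2.** The *odds hull* of $K$ is the polytope of densities

$$R(K)=\{p:\ p(x)\le\Omega_V(x,y)\,p(y)\text{ for all }x,y\in U_V\}.$$

**Theorem 4.1.** *For every credal network $K$ and every consistent order $\sigma$,*

$$S(K)\subseteq D(K)\subseteq J_\sigma(K)\subseteq R(K),$$

*and the same holds with $J(K)$ in place of $J_\sigma(K)$. On each of these sets, the maximum of $p(x)/p(y)$ equals $\Omega_V(x,y)$.*

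*Proof.* The judgements defining $J_\sigma$ and $J$ are d-separations, so only the last inclusion needs proof. Number the nodes along $\sigma$, and put $C_i=\{1,\dots,i-1\}\setminus pa(i)$. The set $M=J_\sigma(K)$ has two properties:

(a) $p(\cdot|x_{<i})\in K_i(x_{pa(i)})$ for all $p\in M$;

(b) $M(C_i|z,s)\subseteq M(C_i|z)$ for all $z\in U_{pa(i)}$ and $s\in U_i$.

The set $J(K)$ has them too, by averaging and marginalization respectively.

We prove by induction on $i$ that $p(x_{\le i})/p(y_{\le i})\le\prod_{j\le i}\omega_j(x,y)$ for all $p\in M$. If $x$ and $y$ differ on $pa(i)$, the induction step follows from (a) and (2). Suppose that both equal $z$ there. Then

$$\frac{p(x_{\le i})}{p(y_{\le i})}=\frac{p(x_{C_i}|z,x_i)}{p(y_{C_i}|z,x_i)}\cdot\frac{p(x_i|y_{<i})}{p(y_i|y_{<i})}.$$

By (a), the second factor is at most $\omega_i(x,y)$. By (b), the first equals $p'(x_{<i})/p'(y_{<i})$ for some $p'\in M$, and the induction hypothesis applies to $p'$.

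Finally, choosing a maximizing table at every node gives a member of $S(K)$ that attains $\Omega_V(x,y)$. ∎

**Remark 4.1.** For any evidence, these extensions therefore give exactly the same bounds on the posterior odds of two complete explanations. In particular, they give the same credal classifier under the maximality criterion when all variables except the class are observed.

Our main examples are neighbourhoods of a positive Bayesian network $p^0$ with tables $k_i^0$. The *odds ratio neighbourhood* of radius $\varepsilon>0$ is the credal network

$$K_i^\varepsilon(z)=\{q:H(q,k_i^0(\cdot|z))\le\varepsilon\}.$$

Its local sets are the constant odds ratio models of [19]. For an entry $k=k_i^0(s|z)$,

$$\overline k=\frac{ke^\varepsilon}{1+k(e^\varepsilon-1)},\qquad \underline k=\frac{k}{1+(1-k)(e^\varepsilon-1)}.\tag{3}$$

**Example 4.1.** Take the chain $1\to2\to\dots\to n$ with binary variables and uniform $p^0$. Define $p$ as follows. The odds of $x_1=1$ are $e^\varepsilon$. Given $x_1$, the other variables are independent, and each equals $x_1$ with odds $e^\varepsilon$. The chain has one consistent order, so $p\in N(K^\varepsilon)$.

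For $x=(1,1,\dots,1)$ and $y=(0,1,\dots,1)$ we have

$$p(x)/p(y)=e^{n\varepsilon},\qquad \Omega_V(x,y)=e^{2\varepsilon}.$$

By Theorem 4.1, $N(K^\varepsilon)$ does not satisfy d-separation for $n\ge3$. Moreover, $N(K^\varepsilon)\subseteq D(K^{\varepsilon'})$ requires $\varepsilon'\ge n\varepsilon/2$. The argument in [2] fails where it deletes the arcs leaving observed nodes, since this admits new orders and changes the extension.

## 5. D-separation and the odds hull

We now reverse Theorem 4.1. For every node $j$ with at least one parent, define

$$\kappa_j=\max_{z\ne z'}\log\frac{\sum_s\overline k_j(s|z)}{\sum_s\underline k_j(s|z')},\qquad \theta_j=\max_{z\ne z'}\tanh\frac{H\big(\overline k_j(\cdot|z),\underline k_j(\cdot|z')\big)}4 .$$

The number $\kappa_j\ge0$ measures the imprecision of the node, and $\theta_j\in[0,1)$ measures its dependence on the parents.

Declare each such node *open* with probability $\theta_j$, independently. Let $W$ be ancestral and $\Delta\subseteq W$. A node of $W$ is *infected* if it belongs to $\Delta$. Proceeding in a consistent order, call a node outside $W$ *exposed* if it has an infected parent, and *infected* if it is exposed and open. Put

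$$\rho_W(\Delta)=\mathbb E\sum_{j\text{ exposed}}\kappa_j,\qquad \xi_i=\rho_{an(i)}(\{i\}).$$

Thus $\xi_i$ is the expected total imprecision of the descendants reached from $i$.

**Definition 5.1.** The *widened network* $K^+$ has the local credal sets

$$K_i^+(z)=\Big\{q:\ \frac{q(s)}{q(t)}\le e^{\xi_i}\max_{q'\in K_i(z)}\frac{q'(s)}{q'(t)}\ \text{ for all }s\ne t\Big\}.$$

**Theorem 5.1.** *Every credal network $K$ satisfies $R(K)\subseteq D(K^+)$. Hence (1) holds for every consistent order $\sigma$, and also with $J(K)$ in place of $J_\sigma(K)$.*

We will construct a credal set that contains $R(K)$ and satisfies d-separation exactly. The difficulty is that every density added to secure one independence must itself respect all the others. We therefore use one class of densities for each ancestral set, chosen so that repeated additions cause no further loss.

For $x,y\in U_W$, let $\Delta(x,y)$ be the set of coordinates where they differ, and put

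$$m_W(x,y)=\Omega_W(x,y)\exp\rho_W(\Delta(x,y)).$$

The nodes exposed from $\Delta\cup\Delta'$ are those exposed from $\Delta$ or from $\Delta'$. So $\rho_W$ is monotone and subadditive, which gives

$$m_W(x,x)=1,\qquad m_W(x,y)\le m_W(x,x')\,m_W(x',y).\tag{4}$$

Let $L_W$ be the set of densities $f$ on $U_W$ with $f(x)\le m_W(x,y)f(y)$ for all $x,y$. It is a compact set of positive densities. Since $\rho_V=0$, we have $L_V=R(K)$.

**Lemma 5.1.** *Let $W'\subseteq W$ be ancestral. The marginal on $W'$ of any $f\in L_W$ belongs to $L_{W'}$.*

*Proof.* The nodes of $W\setminus W'$ can be removed in reverse consistent order. So assume that $W'=W\setminus\{j\}$, where $j$ has no child in $W$. Fix $x,y\in U_{W'}$, and write $\Delta=\Delta(x,y)$, $z=x_{pa(j)}$, $z'=y_{pa(j)}$ and

$$\alpha=\Omega_{W'}(x,y)\,e^{\rho_W(\Delta)}.$$

If $z=z'$, then $j$ is not exposed from $\Delta$, so $\alpha=m_{W'}(x,y)$. It suffices to sum the inequalities $f(x,s)\le\alpha f(y,s)$ over $s\in U_j$.

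Let $z\ne z'$, and put $\tau=\rho_W(\Delta\cup\{j\})-\rho_W(\Delta)\ge0$. Now $j$ is exposed, and conditioning on whether it is open gives

$$\rho_{W'}(\Delta)=\rho_W(\Delta)+\kappa_j+\theta_j\tau.\tag{5}$$

Set $F(s)=f(x,s)/\overline k_j(s|z)$ and $F'(s)=f(y,s)/\underline k_j(s|z')$. By (2) and the definition of $L_W$,

$$F(s)\le\alpha F'(s),\qquad F(s)\le\alpha e^\tau F'(t)\quad\text{for all }s,t.$$

The function $g(s)=\min\{F'(s),\,e^\tau\min F'\}$ therefore satisfies $F\le\alpha g$, $g\le F'$ and $\max g/\min g\le e^\tau$. Proposition 2.2 and (5) give

$$\frac{\sum_sf(x,s)}{\sum_sf(y,s)}\le\alpha\,\frac{\sum_s\overline k_j(s|z)g(s)}{\sum_s\underline k_j(s|z')g(s)}\le\alpha e^{\kappa_j+\theta_j\tau}=m_{W'}(x,y).\qquad∎$$

From now on, fix one admissible table $k_i^0$ at every node.

**Lemma 5.2.** *Let $(A,B,C)$ be a split of $W$, and let $f\in L_W$, $a\in U_A$ and $\tilde c\in U_C$. There are $f'\in L_W$ and a positive function $\varphi$ such that*

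$$f'(a,b,c)=f(a,b,\tilde c)\,\varphi(c)\quad\text{for all }b\in U_B,\ c\in U_C.$$

*Proof.* Let $W_C$ consist of the nodes of $W$ whose family meets $C$. For $x=(a,b,c)$ and $y=(a,b',c')$, the definition of a split gives

$$\Omega_W(x,y)=\Omega'(b,b')\,\Omega''(c,c'),$$

where $\Omega''$ collects the factors from $W_C$. Put $\varphi(c)=\prod_{i\in W_C}k_i^0(x_i|x_{pa(i)})$. This product does not depend on $b$, and $\varphi(c)/\varphi(c')\le\Omega''(c,c')$. Since $\Omega''(\tilde c,\tilde c)=1$, we also have

$$\frac{f(a,b,\tilde c)}{f(a,b',\tilde c)}\le\Omega'(b,b')\exp\rho_W(\Delta(b,b')).$$

By monotonicity of $\rho_W$, the function $g(a,b,c)=f(a,b,\tilde c)\varphi(c)$ satisfies $g(x)\le m_W(x,y)g(y)$ whenever $x_A=y_A=a$. Extend it to $U_W$ by McShane's formula:

$$f'(x)=\min_{y:\,y_A=a}m_W(x,y)\,g(y).$$

By (4), $f'(x)=g(x)$ when $x_A=a$, and $f'(x)\le m_W(x,x')f'(x')$ for all $x,x'$. Normalize $f'$ and absorb the constant into $\varphi$. ∎

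*Proof of Theorem 5.1.* For an ancestral set $W$ and $f\in L_W$, define

$$p_{W,f}(x)=f(x_W)\prod_{j\notin W}k_j^0(x_j|x_{pa(j)}).$$

Let $\mathcal P$ be the set of all these densities, and let $M$ be its convex hull. Then $M$ is a credal set containing $L_V=R(K)$. We show that it is compatible with $K^+$ and satisfies d-separation.

Let $Z$ be ancestral and $Y=W\cap Z$. Sum out first the nodes outside $W\cup Z$ and then those of $W\setminus Z$. This gives

$$p_{W,f}(x_Z)=f_Y(x_Y)\prod_{j\in Z\setminus Y}k_j^0(x_j|x_{pa(j)}),\tag{6}$$

where the marginal $f_Y$ belongs to $L_Y$ by Lemma 5.1.

*Compatibility.* Take $Z=an(i)$. If $i\notin W$, the conditional of $x_i$ given $x_{Z\setminus\{i\}}$ is a row of $k_i^0$. If $i\in W$, then $Y=Z$, and $m_Z(x,y)=\omega_i(x,y)e^{\xi_i}$ for $x,y$ differing only at $i$. In both cases this conditional belongs to $K_i^+(x_{pa(i)})$. Averaging over the other ancestors and taking mixtures proves compatibility.

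*D-separation.* Let $A$ d-separate $B$ and $C$. Take $Z=an(A\cup B\cup C)$ and the split $(A,B',C')$ from Proposition 2.1. Fix $a\in U_A$, and let $Q$ be the convex hull of

$$\{p(x_B|a,\tilde c):\ p\in\mathcal P,\ \tilde c\in U_{C'}\}.$$

Every member of $M(B|a)$ or $M(B|a,c)$ is a mixture of these densities. So both sets lie in $Q$.

Conversely, fix $p=p_{W,f}$ and $\tilde c\in U_{C'}$. The split of $Z$ restricts to a split of $Y$. Apply Lemma 5.2 to $f_Y$ and the restrictions of $a$ and $\tilde c$, and let $p'=p_{Y,f'}\in\mathcal P$.

Once $x_A=a$ is fixed, each table in (6) depends on at most one of $x_{B'}$ and $x_{C'}$. Hence $p'(a,x_{B'},x_{C'})$ is a function of $x_{B'}$ times a function of $x_{C'}$. At $x_{C'}=\tilde c$ it is proportional to $p(a,x_{B'},\tilde c)$. Therefore

$$p'(x_B|a,c)=p'(x_B|a)=p(x_B|a,\tilde c)\quad\text{for every }c\in U_C.$$

By convexity, $M(B|a,c)=M(B|a)=Q$. The same argument applies with $B$ and $C$ exchanged. Thus $R(K)\subseteq M\subseteq D(K^+)$. ∎

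In Example 4.1 we have $\theta_j=0$ and $\kappa_j=\varepsilon$. So $J_\sigma(K^\varepsilon)\subseteq D(K^{2\varepsilon})$ for every $n$, whereas $N(K^\varepsilon)$ needs radius at least $n\varepsilon/2$.

For a general positive Bayesian network $p^0$, define

$$\Gamma(\varepsilon)=\sup\{\xi_i(K^\delta)/\delta:\ i\in V,\ 0<\delta\le\varepsilon\}.$$

Let $d$ be the largest out-degree. Let $\Lambda$ be the largest Hilbert distance between two rows of one table of $p^0$, and put $\theta=\tanh((\Lambda+2\varepsilon)/4)<1$.

**Corollary 5.1.** *For every positive Bayesian network, every $\varepsilon>0$ and every $\Gamma\ge\Gamma(\varepsilon)$,*

$$R\big(K^{\varepsilon/(1+\Gamma)}\big)\subseteq D(K^\varepsilon)\subseteq R(K^\varepsilon).\tag{7}$$

*The same holds with $J_\sigma$ or $J$ in place of $R$. One may take:*

*a) $\Gamma=2d/(1-d\theta)$, if $d\theta<1$;*

*b) $\Gamma=2(d+\dots+d^h)$, if every directed path has at most $h$ arcs;*

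*c) $\Gamma=2w\big(1+(1-\theta)^{-w}\big)$, if the nodes form consecutive layers of size at most $w$ and every arc stays in its layer or enters the next one;*

*d) $\Gamma=7\sum_j\eta_j$, if $\varepsilon\le1$, where $j$ runs over the non-root nodes and $\eta_j=\max_z\big(1-\max_sk_j^0(s|z)\big)$.*

*Proof.* At node $i$, the network $(K^\delta)^+$ has radius $\delta+\xi_i(K^\delta)$. Theorems 4.1 and 5.1 with $\delta=\varepsilon/(1+\Gamma)$ give (7) and its variants.

Let $0<\delta\le\varepsilon$. By (3), $\overline k/k\in[1,e^\delta]$ and $\underline k/k\in[e^{-\delta},1]$. Hence $\kappa_j\le2\delta$ and $\theta_j\le\theta$. So $\xi_i/\delta$ is at most twice the expected number of exposed nodes.

At most $d^\nu$ paths with $\nu$ arcs leave $i$. The inner nodes of such a path are all open with probability at most $\theta^{\nu-1}$. This proves a) and b).

In c), each layer after that of $i$ contains no open node with probability at least $(1-\theta)^w$, independently. No node beyond the first such layer is exposed, which proves c).

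For d), every row of table $j$ satisfies $\sum k(1-k)\le2\eta_j$. Formula (3) gives $\overline k-k\le k(1-k)(e^\delta-1)$. Together with Jensen's inequality for the lower probabilities, this yields

$$\sum\overline k\le1+2\eta_j(e^\delta-1),\qquad \sum\underline k\ge\frac1{1+2\eta_j(e^\delta-1)}.$$

Thus $\kappa_j\le4\eta_j(e^\delta-1)\le7\eta_j\delta$, and $\xi_i\le\sum_j\kappa_j$. ∎

**Remark 5.1.** Case c) covers stationary Markov chains, hidden Markov models and dynamic networks of any length. Case d) covers circuits with arbitrary root distributions and rare faults. On every fixed graph, it makes (7) asymptotically exact. Other local models can be treated by monotonicity: if $K^\varepsilon\subseteq K$, the left side of (7) lies in $D(K)$.

The next result shows that the percolation sum cannot be improved in general.

**Proposition 5.1.** *Let $G$ be the complete $d$-ary tree of depth $h$, directed away from the root, with binary variables. Under $p^0$, let the root be uniform and let each child equal its parent with probability $(1+\vartheta)/2$, where $0<\vartheta<1$. Put*

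$$\gamma=(1-\vartheta^2)\sum_{\nu=1}^hd^\nu\vartheta^{\nu-1}.$$

*As $\varepsilon\to0$, the infimum of the radii $\varepsilon'$ with $R(K^\varepsilon)\subseteq D(K^{\varepsilon'})$ is*

$$\varepsilon+\max_i\xi_i+O(\varepsilon^2)=(1+\gamma)\varepsilon+O(\varepsilon^2).$$

*The factor $1+\gamma$ is bounded in $h$ if and only if $d\vartheta<1$.*

*Proof.* By (3), $\kappa_j=(1-\vartheta^2)\varepsilon+O(\varepsilon^2)$ and $\theta_j=\vartheta+O(\varepsilon)$. The largest $\xi_i$ is that of the root, and it equals $\gamma\varepsilon+O(\varepsilon^2)$. Theorem 5.1 gives the upper bound.

For binary variables, (2) becomes

$$\omega_i(x,y)=\frac{\overline k_i(x_i|x_{pa(i)})}{\underline k_i(y_i|y_{pa(i)})}\quad\text{whenever }x_{fa(i)}\ne y_{fa(i)}.\tag{8}$$

So $R$ contains the normalized product of any arrays lying entrywise between the $\underline k_i$ and the $\overline k_i$.

Give the root odds $e^\varepsilon$ for the value 1. At every other node, use $\overline k_j(\cdot|1)$ when the parent is 1 and $\underline k_j(\cdot|0)$ when it is 0. Given the parent, the logarithm of this array divided by $k_j^0$ has $p^0$-mean $\pm(1-\vartheta^2)\varepsilon/2+O(\varepsilon^2)$, with the plus sign for parent value 1.

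For a node at depth $\nu$, changing the root from 0 to 1 raises the probability of parent value 1 by $\vartheta^{\nu-1}$. Summing over the nodes, the log-odds of the root under the normalized product are $(1+\gamma)\varepsilon+O(\varepsilon^2)$. Compatibility with $K^{\varepsilon'}$ forces $\varepsilon'$ to be at least this large. ∎

By Theorem 4.1, every set that is defined by pairwise odds bounds and contains $D(K)$ also contains $R(K)$. So no other choice of such bounds moves the threshold.

## 6. Inference under d-separation

Fix a positive Bayesian network $p^0$. Define $\operatorname{dist}(x,y)$ as a sum over the nodes, where node $i$ contributes

- $0$, if $x$ and $y$ agree on $fa(i)$;
- $1$, if they agree on $pa(i)$ and differ at $i$;
- $2-k_i^0(x_i|x_{pa(i)})-k_i^0(y_i|y_{pa(i)})$, if they differ on $pa(i)$.

By (2) and (3), the odds bounds of $K^\varepsilon$ satisfy

$$\log\Omega_V(x,y)=\log\frac{p^0(x)}{p^0(y)}+\varepsilon\operatorname{dist}(x,y)+O(\varepsilon^2).\tag{9}$$

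Hence $\operatorname{dist}$ inherits the triangle inequality. It is symmetric, and for $x\ne y$ the first node of disagreement contributes 1. So it is a metric.

Let $F_1,F_0$ be disjoint non-empty events, for example a hypothesis and its negation, each joined with the evidence. Put $\mu_s=p^0(\cdot|F_s)$ and

$$v(M)=\max_{p\in M}\log\frac{p(F_1)}{p(F_0)}-\log\frac{p^0(F_1)}{p^0(F_0)}.$$

Let $T$ be the transport distance between $\mu_1$ and $\mu_0$, that is, the least expectation of $\operatorname{dist}$ over their couplings. Let $T_i$ be the $\ell_1$-distance between their marginals on $fa(i)$.

**Theorem 6.1.** *For a fixed positive Bayesian network, as $\varepsilon\to0$,*

$$\frac{\varepsilon T}{1+\Gamma(\varepsilon)}-O(\varepsilon^2)\le v(D(K^\varepsilon))\le\varepsilon T+O(\varepsilon^2),$$

*whereas $v(S(K^\varepsilon))\le\varepsilon\sum_iT_i+O(\varepsilon^2)$.*

*Proof.* Write $p\propto p^0e^\lambda$. If $\lambda=O(\varepsilon)$, the log-odds of $F_1$ against $F_0$ change by

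$$\mathbb E_{\mu_1}\lambda-\mathbb E_{\mu_0}\lambda+O(\varepsilon^2).\tag{10}$$

By (9), membership in $R(K^\varepsilon)$ amounts to bounds $\lambda(x)-\lambda(y)\le\varepsilon(1+O(\varepsilon))\operatorname{dist}(x,y)$. By Kantorovich–Rubinstein duality [18], $T$ is the maximum of $\mathbb E_{\mu_1}g-\mathbb E_{\mu_0}g$ over the 1-Lipschitz functions $g$. Thus $v(R(K^\varepsilon))=\varepsilon T+O(\varepsilon^2)$, and (7) gives the first claim.

On $S(K^\varepsilon)$ the maximum is attained at a Bayesian network. There $\lambda=\sum_i\lambda_i(x_{fa(i)})$ with $|\lambda_i|\le\varepsilon$, and (10) gives the second claim. ∎

**Example 6.1.** Take two rows of $m$ uniform binary roots. Each pair of neighbouring roots in a row has a child that reports whether they are equal. One further node $q$ reports the parity of the first roots of the two rows. Every report is wrong with probability $\eta>0$. All equality reports are observed to be positive, and the query is $x_q$.

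As $\eta\to0$, both rows become constant. They agree under $\mu_0$ and disagree under $\mu_1$, so $T\to m$. Also $T_q=2$ and $T_i\to0$ for $i\ne q$, while $\Gamma(1)\to0$ by Corollary 5.1 d). On this polytree with $4m-1$ nodes, the first-order posterior imprecision is therefore close to $m\varepsilon$ under d-separation. Under the strong extension it is at most about $2\varepsilon$.

Finally, let $G$ be a tree in which every node has at most one parent, and let all variables be binary. We compute posterior odds in $R(K)$ by node elimination, in the spirit of the 2U algorithm for the strong extension [12].

For adjacent nodes $j,l$, let $\overline\psi_{jl}(s,u)$ and $\underline\psi_{jl}(s,u)$ be the upper and lower entries in the table of the child of this pair when $x_j=s$ and $x_l=u$. For $s\ne t$, put $r_j(s,t)=\overline k_j(s)/\underline k_j(t)$ if $j$ is the root of $G$, and $r_j(s,t)=1$ otherwise.

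**Algorithm 1.** *Input:* the network $K$, evidence $e$ and an unobserved node $q$.

*Step 1.* Call a neighbour of $j$ *outer* if it is farther from $q$ than $j$ is. Discard all nodes lying beyond an observed node.

*Step 2.* For an observed node $l$, let $\mathcal G_l$ consist of the indicator of its value. Process the unobserved nodes $j$ towards $q$. For $s\ne t$, compute

$$b_j(s,t)=r_j(s,t)\prod_{l\text{ outer}}\ \max_{g\in\mathcal G_l}\frac{\sum_u\overline\psi_{jl}(s,u)g(u)}{\sum_u\underline\psi_{jl}(t,u)g(u)}.\tag{11}$$

Let $\mathcal G_j$ consist of the two vectors $(g(0),g(1))=(1,b_j(1,0))$ and $(b_j(0,1),1)$.

*Output:* $b_q(1,0)$.

**Proposition 6.1.** *On such a tree, Algorithm 1 computes $\max_{p\in R(K)}p(x_q=1|e)/p(x_q=0|e)$ in $O(n)$ arithmetic operations. Two runs, at the radii in (7), therefore enclose the upper posterior odds of $D(K^\varepsilon)$.*

*Proof.* We first attain the output. By induction, arrays on the branches beyond $j$, together with the root array if $j$ is the root, can be chosen to give odds $b_j(s,t)$ for $s$ against $t$. On the arc to $l$, use $\overline\psi_{jl}(s,\cdot)$ and $\underline\psi_{jl}(t,\cdot)$. Beyond $l$, use the arrays that produce the maximizing $g$. At the root use $\overline k_j(s)$ and $\underline k_j(t)$, and on the discarded part use any admissible tables. By (8), the normalized product belongs to $R(K)$.

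For the upper bound, read every factor of (11) as 1 when $s=t$. Using the same $g$ in both directions shows that $b_j(0,1)b_j(1,0)\ge1$. So $b_j$ satisfies the multiplicative triangle inequality.

Take $p\in R(K)$, restrict it to $e$, and sum out the discarded variables term by term. Then sum out the other unobserved variables towards $q$. We claim that the ratio $f(x)/f(y)$ of the current function is bounded by the product of two kinds of factors: the factors (8) of the arcs between remaining unobserved nodes, and the factors of (11) already produced at those nodes. Initially the latter are the $r_j$ and the factors from observed neighbours, and the claim follows from the definition of $R(K)$.

Suppose that $l$ is summed out and $j$ is its remaining neighbour. If $x_j=y_j$, we sum term by term. If $x_j=s\ne t=y_j$, put

$$F(u)=f(x,u)/\overline\psi_{jl}(s,u),\qquad F'(u)=f(y,u)/\underline\psi_{jl}(t,u).$$

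Then $F(u)\le\alpha\,b_l(u,u')F'(u')$, where $\alpha$ collects the factors not involving $l$. The function $g(u)=\min_{u'}b_l(u,u')F'(u')$ satisfies $F\le\alpha g$, $g\le F'$ and

$$1/b_l(0,1)\le g(1)/g(0)\le b_l(1,0).$$

So the ratio of the sums is at most $\alpha$ times the fraction in (11) for this $g$. That fraction is monotone in $g(1)/g(0)$, and hence is largest at a member of $\mathcal G_l$. This proves the claim. When only $q$ remains, the bound is $b_q(1,0)$. ∎

## 7. Concluding remarks

For positive credal networks, one epistemic independence per node already gives the same odds bounds as the strong extension. These bounds in turn give all of d-separation after an explicit widening. Irrelevance in one direction, even along every consistent order, can instead require a factor of order $n$.

We have not obtained an exact formula for $D(K)$ in general, and the widening can make a precise node imprecise. Proposition 5.1 shows that the widening is necessary for the odds hull. It does not show that the same amount is necessary for $J_\sigma(K)$ or $J(K)$. It remains to be seen whether these two sets stay within a constant factor of $D(K)$ above the percolation threshold, and how the results extend to zero lower probabilities.
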